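# Estimating a Mean with Conjugate Priors: Robust Bayes Is Real Bayes Exactly for Ellipses

Claude

*Autonomous unpublished manuscript*

## Abstract

A family of priors produces an interval of Bayes estimates, whose midpoint minimizes the maximum posterior regret. Zen and DasGupta asked whether this midpoint, viewed as a decision rule, is Bayes for a prior free of the data, or at least admissible. We answer this for every compact family of conjugate priors for a normal mean, and more generally for the mean of a regular exponential family with a positive density on the line. The midpoint is admissible for infinitely many sample sizes if and only if the convex hull of the hyperparameters is an ellipse, possibly degenerate. In that case it is Bayes for an explicit conjugate prior at every sample size.

Four sample sizes already force the ellipse, unless they satisfy an arithmetic condition, and this exception is real. If the prior precision is uncertain, no other fixed weighting of the two endpoints works. The characterization extends to rotation invariant families for several normal means. It fails in the Binomial problem, where we find a large class of other families with Bayes midpoints.

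## 1. Introduction

**1.1. The Basic Problem.** A robust Bayesian who must report one estimate chooses it from the set of Bayes actions after seeing the data. For a convex family of priors, any interior choice is Bayes for some member of the family, but that member may change with the observation. Zen and DasGupta (1993) asked whether one prior accounts for the whole decision rule, and whether the rule is admissible. For a Binomial parameter they obtained positive answers for several families. They suspected that the Binomial problem is exceptional, and expected other problems to be hard for want of a usable characterization of Bayes rules. They also raised the question for centers of sets of Bayes actions in higher dimensions.

Ríos Insua, Ruggeri and Vidakovic (1995) and Jafari Jozani and Jafari Tabrizi (2013) studied the Bayes nature of such rules for convex and connected families. The general results there produce a prior for each observation. A prior free of the data is found in examples, such as conjugate families with one varying hyperparameter. See also DasGupta and Studden (1989) for risk properties in the normal problem. We know of no earlier description of the families for which the answer is positive.

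**1.2. The Selection Criterion.** The loss is squared error. If $L_n$ and $U_n$ are the smallest and the largest Bayes estimates from $n$ observations, put
$$\delta_{n,w}=wU_n+(1-w)L_n,\qquad 0\le w\le 1 .$$
These are all the ways of choosing a point from an interval that commute with changes of origin and of positive scale. The posterior regret minimax rule is the midpoint $\delta_M=\delta_{n,1/2}$.

**1.3. The Specific Problem.** Let $X_1,\dots,X_n$ be independent with Lebesgue density $e^{\omega x-\psi(\omega)}p(x)$, where $p>0$ on $\mathbb R$ and the natural parameter space $\Omega$ is open. We estimate the mean $\theta=\psi'(\omega)$, which increases from $-\infty$ to $\infty$ on $\Omega$. The value of $\sum X_i$ is denoted by $t$.

For $s>0$ and $a\in\mathbb R$, the conjugate prior $\pi_{s,a}$ has density proportional to $e^{a\omega-s\psi(\omega)}$. Its Bayes estimate is $(a+t)/(s+n)$; see Diaconis and Ylvisaker (1979). The family of priors is
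$$\Gamma=\{\pi_{s,a}:(s,a)\in K\},$$
where $K$ is any nonempty compact subset of $(0,\infty)\times\mathbb R$. We assume that $\theta$ has finite variance under each member of $\Gamma$, which is automatic in the normal case. By Hölder's inequality the same holds on the convex hull $\operatorname{conv}K$, so the corresponding Bayes rules are admissible.

A rule is *generalized Bayes* if it equals, almost everywhere, the absolutely convergent posterior mean for some proper or improper prior. That prior need not be conjugate or related to $\Gamma$, and it may depend on $n$.

**1.4. Discussion on the Families of Priors.** No smoothness or connectedness of $K$ is assumed. Adding mixtures of members of $\Gamma$ does not change $L_n$ or $U_n$, so the results also cover the family of all hierarchical priors over $K$. The effect of the shape of $K$ on $[L_n,U_n]$ is discussed by Walter and Coolen (2016), who use the description by tangent lines that we use below.

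Call $K$ *elliptical* if
$$\operatorname{conv}K=\{(s_0,a_0)+Mu:\ |u|\le1\}\tag{1.1}$$
for a square matrix $M$. Segments and points are included. For $N(\theta,1)$ data, $\pi_{s,a}$ is $N(a/s,1/s)$, and the map $(s,a)\mapsto(a/s,1/s)$ is projective. Thus $K$ is elliptical exactly when the pairs (prior mean, prior variance) have an elliptical convex hull.

**1.5. Description of Results.** The principal result is the following.

**Theorem.** *The following are equivalent.*

1. *$\delta_M$ is admissible for infinitely many $n$.*
2. *$\delta_M$ is generalized Bayes for infinitely many $n$.*
3. *For every $n$, $\delta_M$ is Bayes with respect to some $\pi_{s,a}$ with $(s,a)\in\operatorname{conv}K$.*
4. *$K$ is elliptical.*

Section 2.1 proves that (4) implies (3), which in turn implies (1) and (2). Section 2.2 proves the converse in a stronger form, involving any weight $w$ and as few as four sample sizes. Section 2.3 shows that the arithmetic condition needed there is sharp. Section 2.4 treats several normal means, and Section 3 the Binomial problem.

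It is classical that admissible estimates of a normal mean are analytic (Sacks (1963), Brown (1971)). This rules out any midpoint with a visible corner. The difficulty is that $K$ may be smooth, and that singularities of $U_n$ may cancel those of $L_n$. We handle this through the group generated by the maps that exchange upper and lower estimates at different sample sizes.

## 2. Main Results

Let $s_1$ and $s_2$ be the least and the greatest values of $s$ on $K$, and put
$$g_+(\theta)=\max_K\,(a-s\theta),\qquad g_-(\theta)=\min_K\,(a-s\theta).$$
These are the intercepts of the two supporting lines of $K$ with slope $\theta$, and they determine $\operatorname{conv}K$. The functions $U_n$ and $L_n$ are increasing homeomorphisms of $\mathbb R$, with $U_n$ convex and $L_n$ concave, and
$$U_n^{-1}(\theta)=n\theta-g_+(\theta),\qquad L_n^{-1}(\theta)=n\theta-g_-(\theta).\tag{2.1}$$

### 2.1. Elliptical Families

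**Theorem 2.1.1.** *Suppose (1.1) holds, and let $MM^{\mathsf T}=((q_{ij}))$. For every $n$, $\delta_M$ is Bayes with respect to $\pi_{s^*,a^*}$, where*
$$s^*=s_0-\frac{q_{11}}{n+s_0},\qquad a^*=a_0-\frac{q_{12}}{n+s_0}.\tag{2.2}$$
*Furthermore, $(s^*,a^*)\in\operatorname{conv}K$ and $\delta_M$ is admissible.*

**Proof:** Here
$$g_\pm(\theta)=a_0-s_0\theta\pm(q_{22}-2q_{12}\theta+q_{11}\theta^2)^{1/2}.$$
Put $N=n+s_0$, and note that $\sqrt{q_{11}}=(s_2-s_1)/2<N$. By (2.1), $U_n(t)$ and $L_n(t)$ are the roots in $\theta$ of
$$(N\theta-t-a_0)^2=q_{22}-2q_{12}\theta+q_{11}\theta^2.\tag{2.3}$$
Their average is
$$\frac{N(t+a_0)-q_{12}}{N^2-q_{11}}=\frac{t+a^*}{n+s^*}.$$
The point $(s^*,a^*)$ arises in (1.1) from $u=-M^{\mathsf T}e_1/N$, which has length $\sqrt{q_{11}}/N<1$. ∎

**Remark:** For the segment $(s,a)=(2\alpha,\alpha)$, $\alpha_1\le\alpha\le\alpha_2$, formula (2.2) gives the prior found by Zen and DasGupta for symmetric Beta priors.

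### 2.2. Arbitrary Conjugate Families

If $s_1=s_2$, then $K$ is elliptical. So let $s_1<s_2$, and define
$$\lambda_n=\frac{n+s_2}{n+s_1},\qquad c_n=\log\lambda_n .$$
Call a set $\mathcal N$ of sample sizes *resonant* if $\{c_n:n\in\mathcal N\}\subset c+\ell\mathbb Z$ for some real $c$ and some $\ell>0$. The $c_n$ are distinct and bounded, so an infinite set is never resonant. The next result therefore completes the proof of the Theorem of Section 1.5.

**Theorem 2.2.1.** *Let $s_1<s_2$ and $0\le w\le1$. Let $\mathcal N$ be a nonresonant set of at least four sample sizes. Suppose that, for each $n\in\mathcal N$, $\delta_{n,w}$ is admissible or generalized Bayes. Then $K$ is elliptical and $w=\frac12$.*

The proof requires five lemmas. The first is a version of the theorem of Sacks (1963). Its conclusion is the only statistical fact used afterwards.

**Lemma 2.2.2.** *A continuous rule $\delta(t)$ that is admissible or generalized Bayes extends to a meromorphic function on $\mathbb C$ with no real poles.*

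**Proof:** A generalized Bayes rule has the form $\int\theta e^{\omega t}dQ/\int e^{\omega t}dQ$. Both integrals converge absolutely for almost every real $t$, hence for all $t$. They are entire, and the denominator is positive on $\mathbb R$.

An admissible rule is the almost everywhere limit of Bayes rules $\delta_j$ for finitely supported priors (Brown (1986), Appendix to Chapter 4). Write $\delta_j$ as above with a measure $Q_j$, scaled so that $\nu_j=(1+|\theta|)Q_j$ is a probability. Let $t>0$ be a point of convergence, and choose $R\ge0$ with $\delta_j(t)\le R$ for all $j$. Then $\int(\theta-R)e^{\omega t}dQ_j\le0$. Since
$$1+|\theta|\le2(\theta-R)+(2R+3)(1+|\theta|)\,1_{\{\theta\le2R+1\}},$$
we get $\int e^{\omega t}d\nu_j\le(2R+3)e^{\omega_0t}$, where $\psi'(\omega_0)=2R+1$. Negative $t$ is treated in the same way.

Thus every exponential moment of $\nu_j$ is bounded in $j$. A subsequence converges weakly to a probability $\nu$ on the closure of $\Omega$ in $\mathbb R$. The functions $\theta/(1+|\theta|)$ and $1/(1+|\theta|)$ extend continuously to that closure. Passing to the limit gives $F_1=\delta F_0$ almost everywhere, where
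$$F_1(t)=\int\frac{\theta e^{\omega t}}{1+|\theta|}\,d\nu,\qquad F_0(t)=\int\frac{e^{\omega t}}{1+|\theta|}\,d\nu$$
are entire. If $\nu(\Omega)=0$, then $F_0\equiv0$, while $F_1$ is a nonzero combination of at most two exponentials. This is impossible. Hence $F_0>0$ on $\mathbb R$, and $\delta=F_1/F_0$ by continuity. ∎

In the next four lemmas, assume the hypotheses of Theorem 2.2.1. Assume also that $0<w<1$ and that $\operatorname{conv}K$ has an interior point, so that $g_-<g_+$ and $L_n<U_n$ everywhere. For functions that may have corners, a prime denotes the right derivative.

Put $b_n=L_n\circ U_n^{-1}$. This is a concave increasing homeomorphism of $\mathbb R$ with $b_n(\theta)<\theta$. Its slopes lie in $[1/\lambda_n,\lambda_n]$ and tend to $1/\lambda_n$ at $+\infty$. By (2.1),
$$n\{\theta-b_n(\theta)\}=g_+(\theta)-g_-(b_n(\theta)).\tag{2.4}$$
Hence $b_n(\theta)=b_m(\theta)$ forces $n=m$. In other words,
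$$b_m^{-1}b_n\ \text{ has no fixed point if }m\ne n.\tag{2.5}$$
Tabachnikov (2021) studies projective duals of such compositions, and characterizes ellipses among smooth ovals by conditions on a continuum of them.

Let $G$ be the group generated by the maps $b_m^{-1}b_n$ with $m,n\in\mathcal N$. For $\eta\in G$, the function $\log\eta'$ is right continuous and has bounded variation on $\mathbb R$. Its limit $\chi(\eta)$ at $+\infty$ defines a homomorphism, with $\chi(b_m^{-1}b_n)=c_m-c_n$. Since $\mathcal N$ is not resonant, $\chi(G)$ is dense in $\mathbb R$.

The next lemma combines a linearization in the manner of Szekeres (1958) with a rescaling argument familiar for groups of analytic germs; compare Nakai (1994).

**Lemma 2.2.3.** *There is an increasing, locally bi-Lipschitz homeomorphism $Y$ of $\mathbb R$, with $Y'$ right continuous, such that the maps $\tilde\eta=Y\eta Y^{-1}$ have the following properties.*

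*(a) For $\eta\in G$, $\tilde\eta(y)-y\to\chi(\eta)$ as $y\to\infty$.*

*(b) For every real $c$ there are $\eta_k\in G$ with $\tilde\eta_k(y)\to y+c$ and $\tilde\eta_k'(y)\to1$, uniformly on compact sets. In particular, every orbit of $G$ is dense.*

**Proof:** Fix $m<n$ in $\mathcal N$, and put $\phi=b_m^{-1}b_n$ and $\ell=\chi(\phi)>0$. By (2.5), $\phi(\theta)>\theta$ for all $\theta$. Let $f=\log\phi'-\ell$, and let $V(x)$ be the variation of $f$ on $[x,\infty)$. Both $f$ and $V$ tend to zero at $+\infty$. If $\phi^{-j}\theta\le\xi\le\phi^j\theta$ with $j\ge1$, then
$$\sum_{k\ge i}|f(\phi^k\xi)-f(\phi^k\theta)|\le j\,V(\phi^{i-j}\theta).\tag{2.6}$$
Indeed, for $k$ in one residue class modulo $j$, the intervals between $\phi^k\xi$ and $\phi^k\theta$ do not overlap.

It follows that
$$h(\theta)=\sum_{k\ge0}\{f(\phi^k\theta)-f(\phi^k0)\}$$
converges locally uniformly. It is right continuous and locally bounded, and $h\circ\phi-h=-f$. Thus $e^{h\circ\phi}\phi'=e^{\ell}e^h$, and the integral of $e^h$ over $[\phi^k0,\phi^{k+1}0]$ is proportional to $e^{k\ell}$ for $k\in\mathbb Z$. Consequently $H(\theta)=\int_{-\infty}^\theta e^h$ maps $\mathbb R$ onto $(0,\infty)$ and satisfies $H\circ\phi=e^\ell H$. Take $Y=\log H$, so that $\tilde\phi(y)=y+\ell$.

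Let $\eta\in G$, and choose $j$ with $j\ell>|\chi(\eta)|$. For large $\theta$ we have $\phi^{-j}\theta\le\eta\theta\le\phi^j\theta$, so (2.6) gives $h(\eta\theta)-h(\theta)\to0$. Hence $(H\circ\eta)'/H'\to e^{\chi(\eta)}$, and integration gives $(H\circ\eta)/H\to e^{\chi(\eta)}$. This proves (a), and also shows that $\tilde\eta'(y)\to1$ as $y\to\infty$.

The element $\phi^{-k}\eta\phi^k$ acts in the new coordinate by $y\mapsto\tilde\eta(y+k\ell)-k\ell$. Letting $k\to\infty$ proves (b) for $c=\chi(\eta)$. Density of $\chi(G)$ and a diagonal argument give it for all $c$. ∎

Call an open subset of a connected Riemann surface *full* if its complement is countable. Full sets are connected and dense. We use three standard facts about closed polar sets (Ransford (1995)): they include closed countable sets, they are removable for bounded subharmonic functions, and they disconnect no domain.

**Lemma 2.2.4.** *(a) An injective holomorphic map from a full subset of the Riemann sphere into the sphere is the restriction of a Möbius map.*

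*(b) Let $S$ be a connected Riemann surface. If some open set $W\subset S$ is conformally equivalent to a full subset of the sphere, then $S$ is conformally equivalent to an open subset of the sphere.*

**Proof:** (a) Extend the map over all points where a meromorphic extension exists. It remains injective, by the open mapping theorem. The remaining set is closed and countable, so it has an isolated point if it is nonempty. But an injective map has no isolated essential singularity. The map is therefore rational and injective.

(b) Bounded subharmonic functions on $W$ are constant. We claim that the boundary $E$ of $W$ in $S$ is polar. Otherwise there is a small coordinate disc $D$, whose closure does not contain $W$, and a compact nonpolar set $F\subset E\cap D$. Take the harmonic measure of $F$ in $D\setminus F$, and extend it by zero outside $D$. This function is bounded and subharmonic on $S\setminus F$, and positive at points of $D$ near $\partial D$. The connected open set $W$ meets both $D$ and its exterior, so it meets $\partial D$. The function is thus nonconstant on $W$, a contradiction.

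Since $E$ disconnects no domain, $W=S\setminus E$, and every closed curve in $S$ can be deformed into $W$. Any two closed curves in $S$ therefore have intersection number zero. So $S$ has genus zero, and Koebe's theorem embeds it in the sphere (Ahlfors and Sario (1960)). ∎

The next lemma is the central step.

**Lemma 2.2.5.** *For every $\eta\in G$, $\tilde\eta(y)=y+\chi(\eta)$ for all $y$.*

**Proof:** By Lemma 2.2.3(a), it suffices to show that every $\tilde\eta$ is a translation. Suppose that one is not.

*Step 1: an attracting fixed point.* After replacing $\eta$ by its inverse if necessary, right continuity gives a nondegenerate compact interval $J$ on which $\tilde\eta'\le\rho<1$. Following $\tilde\eta$ by a suitable translation gives a contraction of $J$ into its interior. By Lemma 2.2.3(b), the translation may be replaced by an element of $G$.

We obtain $\gamma\in G$ with a fixed point $p$ such that $\mu=\gamma'(p)\in(0,1)$. The iterates of all points near $p$ converge monotonically to $p$.

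*Step 2: $g_+$ is real analytic.* Let $C_\pm$ be the graph of $g_\pm$ in the $(\theta,g)$ plane. For $n\in\mathcal N$, use the linear coordinates $t=n\theta-g$ and $\theta$ on this plane, and define
$$\hat b_n:\ (t,\theta)\longmapsto\Big(t,\ \frac{\delta_{n,w}(t)-w\theta}{1-w}\Big).\tag{2.7}$$
By Lemma 2.2.2, this is a real analytic diffeomorphism of $\mathbb R^2$. Its Jacobian is $-w/(1-w)$, whatever $n$ is. By (2.1), it sends $(\theta,g_+(\theta))$ to $(b_n\theta,g_-(b_n\theta))$.

Write each $\eta\in G$ as a word in the maps $b_m^{-1}b_n$, and let $\hat\eta$ be the same word in the maps $\hat b_m^{-1}\hat b_n$. Then $\hat\eta$ has Jacobian one, preserves $C_+$, and acts on $C_+$ as $\eta$.

The point $P=(p,g_+(p))$ is fixed by $\hat\gamma$. Differentiating along $C_+$ from the right shows that $(1,g_+'(p))$ is an eigenvector of $D\hat\gamma(P)$ with eigenvalue $\mu$. The other eigenvalue is $1/\mu>1$.

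We apply the analytic stable manifold theorem, followed by Koenigs' linearization on the stable curve (see Ilyashenko and Yakovenko (2008)). They give a holomorphic embedding $\sigma$ of a disc $\Delta$ centered at $0$ into $\mathbb C^2$, real on the real axis, such that
$$\sigma(0)=P,\qquad \hat\gamma(\sigma(z))=\sigma(\mu z),\tag{2.8}$$
and $\sigma'(0)$ is an eigenvector for $\mu$. Moreover, $\sigma(\Delta\cap\mathbb R)$ contains every real point whose forward orbit stays sufficiently close to $P$.

By Step 1, this curve contains the part of $C_+$ near $P$. Both curves are graphs over the $\theta$ axis there, so they coincide near $P$. Since the orbits of $G$ are dense, every point of $C_+$ is carried into this analytic arc by some $\hat\eta$. Thus $C_+$ is a nonsingular real analytic curve. Its tangent is never vertical because $g_+$ is Lipschitz, so $g_+$ is real analytic. The curve $C_-=\hat b_n(C_+)$ is also nonsingular and real analytic.

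*Step 3: the complex continuation of $C_+$ lies in the sphere.* Consider the space of all germs of nonsingular complex curves in $\mathbb C^2$. A neighborhood of a germ consists of the germs of one representative at nearby points. The space is Hausdorff by the identity theorem, and its components are Riemann surfaces. Let $S_\pm$ be the component containing the complexified germs of $C_\pm$.

By Lemma 2.2.2, (2.7) is a biholomorphism of the part of $\mathbb C^2$ where $t$ is not a pole of $\delta_{n,w}$. The holomorphic function $t=n\theta-g$ is nonconstant on $S_\pm$, so the excluded germs form closed discrete subsets of $S_\pm$. By connectedness, $\hat b_n$ maps the rest of $S_+$ biholomorphically onto the rest of $S_-$. Hence every word $\hat\eta$ induces an injective holomorphic map from a full subset of $S_+$ into $S_+$. That subset contains all the germs along $C_+$.

Regard $\sigma$ as a map into $S_+$, and shrink $\Delta$ so that the word $\hat\gamma$ is defined on $\sigma(\Delta)$. The map
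$$\sigma_k(z)=\hat\gamma^{-k}(\sigma(\mu^kz))$$
is injective and holomorphic on a full subset $W_k$ of the disc $\mu^{-k}\Delta$. By (2.8), $W_k\subset W_{k+1}$ and $\sigma_{k+1}$ extends $\sigma_k$. So $\sigma$ extends injectively to $\bigcup_kW_k$, which is full in the sphere. By Lemma 2.2.4, we may identify $S_+$ with a full subset of the sphere in such a way that $\sigma(z)=z$. Each $\hat\eta$ then becomes a Möbius map.

*Step 4: the contradiction.* The germs along $C_+$ form an injective real analytic path $\mathbb R\to S_+$. Near $p$ this path is real, so it lies entirely in $\mathbb R\cup\{\infty\}$. Its image is an open arc, which a Möbius change of coordinate turns into $(0,\infty)$ or $\mathbb R$. Thus $G$ is conjugate to a group of increasing Möbius maps of one of these intervals onto itself.

In the first case all the maps are dilations. In the second they are affine, and by (2.5) the generators are translations, so all of them are translations. In neither case does an element other than the identity have a fixed point in the interval. This contradicts Step 1. ∎

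**Lemma 2.2.6.** *$K$ is elliptical.*

**Proof:** Fix $m\in\mathcal N$, and put $\theta_+(y)=Y^{-1}(y)$ and $\theta_-(y)=b_m(\theta_+(y+c_m))$. Both are increasing homeomorphisms of $\mathbb R$. Lemma 2.2.5 gives
$$b_n(\theta_+(y))=\theta_-(y-c_n),\qquad n\in\mathcal N.$$
Define
$$A_\pm=g_\pm\circ\theta_\pm+s_2\theta_\pm,\qquad B_\pm=g_\pm\circ\theta_\pm+s_1\theta_\pm .$$
Since $(\lambda_n-1)(n\theta-g)=(g+s_2\theta)-\lambda_n(g+s_1\theta)$, equation (2.4) becomes
$$A_+(y)+\lambda_nB_-(y-c_n)=\lambda_nB_+(y)+A_-(y-c_n).\tag{2.9}$$
Call the common value $Z_n(y)$. We first show that $Z_n$ is constant.

From the definition of $g_\pm$, the functions $A_\pm$ are nondecreasing and the functions $B_\pm$ are nonincreasing. Using points of $K$ with $s=s_2$ and $s=s_1$, we see that $A_+,B_+$ are bounded below and $A_-,B_-$ are bounded above. So the left side of (2.9) has bounded variation on $(-\infty,0]$, and the right side has bounded variation on $[0,\infty)$. Hence $dZ_n$ is a finite signed measure.

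Take (2.9) for four members $n_1,\dots,n_4$ of $\mathcal N$. This is a homogeneous system for $A_\pm,B_\pm$ whose coefficients are multiples of shift operators. These commute, so by Cramer's rule the determinant of the system annihilates all four functions, and hence every $Z_n$. The determinant is a finite linear combination of shifts. Up to sign, it multiplies $e^{-zy}$ by
$$d(z)=\det\big(1,\ \lambda_{n_i},\ \lambda_{n_i}^{z},\ \lambda_{n_i}^{z+1}\big)_{1\le i\le4}.$$
This function is entire, and $d(2)$ is a nonzero Vandermonde determinant. The Fourier transform of $dZ_n$ therefore vanishes outside a discrete set. By continuity it vanishes everywhere, and $Z_n$ is constant.

Differentiating the right side of (2.9) in the sense of distributions now gives
$$e^{y-c_n}A_-'(y-c_n)=-e^yB_+'(y),\qquad n\in\mathcal N.$$
So $e^yA_-'(y)$ is invariant under translation by the dense group $\chi(G)$, and equals a constant $\kappa_1\ge0$. Also $-e^yB_+'(y)=\kappa_1$. The left side of (2.9) similarly gives $e^{-y}A_+'(y)=-e^{-y}B_-'(y)=\kappa_2\ge0$. Integrating, and using (2.9) for two values of $n$ to match the constants, we find
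$$A_+=\alpha+\kappa_2e^y,\quad B_+=\beta+\kappa_1e^{-y},\quad A_-=\alpha-\kappa_1e^{-y},\quad B_-=\beta-\kappa_2e^y .$$
Thus, with $\kappa=\kappa_1\kappa_2$, the distinct numbers $g_\pm(\theta)$ are the two roots in $g$ of
$$(g+s_2\theta-\alpha)(g+s_1\theta-\beta)=\kappa.$$
(This is Apollonius' property of the tangents of an ellipse.) Solving,
$$g_\pm(\theta)=\frac{\alpha+\beta-(s_1+s_2)\theta}{2}\pm\Big\{\kappa+\frac{(\alpha-\beta-(s_2-s_1)\theta)^2}{4}\Big\}^{1/2}.$$
These are the functions $g_\pm$ of the set (1.1) with
$$s_0=\frac{s_1+s_2}2,\qquad a_0=\frac{\alpha+\beta}2,\qquad M=\begin{pmatrix}(s_2-s_1)/2&0\\(\alpha-\beta)/2&\sqrt\kappa\end{pmatrix}.$$
That set is therefore $\operatorname{conv}K$. ∎

**Proof of Theorem 2.2.1:** Suppose first that $w=1$, and take distinct $m,n\in\mathcal N$. By (2.1), the functions $t+(m-n)U_n(t)$ and $t+(n-m)U_m(t)$ are mutually inverse homeomorphisms of $\mathbb R$. Both are meromorphic on $\mathbb C$, so the first is injective away from its poles, by the identity theorem. It is a Möbius map by Lemma 2.2.4(a). Being a homeomorphism of $\mathbb R$, it is affine, and so is $U_n$. But $U_n$ has limiting slopes $1/(n+s_2)$ at $-\infty$ and $1/(n+s_1)$ at $+\infty$. Hence $w\neq1$, and likewise $w\ne0$.

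If $\operatorname{conv}K$ has no interior point, it is a segment. Otherwise Lemma 2.2.6 applies. In both cases $K$ is elliptical.

By (2.3), $(U_n-L_n)^2$ is a polynomial in $t$, and it has degree two because $s_1<s_2$. If $w\ne\frac12$, then
$$U_n-L_n=\frac{\delta_{n,w}-\delta_M}{w-\frac12}$$
is meromorphic for $n\in\mathcal N$, since $\delta_M$ is affine. A meromorphic square root of a quadratic is a polynomial of degree one. This contradicts $U_n-L_n\ge0$ on $\mathbb R$. ∎

**Example 1.** Let the data be $N(\theta,1)$, and let the smallest and largest prior variances be $\frac12$ and $1$. Then $c_1-c_2=\log\frac98$ and $c_2-c_3=\log\frac{16}{15}$ have an irrational ratio. So if $\delta_M$ is admissible for $n=1,2,3,4$, the family is elliptical and $\delta_M$ is Bayes for all $n$.

**Example 2.** Again with normal data, let the prior mean range over $[m_1,m_2]$ with $m_1<m_2$, and let the prior variance range independently over a nondegenerate interval. The only corner of $U_n$ is at $nm_2$, and that of $L_n$ is at $nm_1$. By Lemma 2.2.2, $\delta_M$ is inadmissible for every $n$. Replacing this rectangle by an inscribed ellipse keeps both ranges and makes $\delta_M$ Bayes and admissible for every $n$.

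### 2.3. Resonant Sample Sizes

Nonresonance cannot be dropped or weakened in Theorem 2.2.1.

**Theorem 2.3.1.** *Let the data be $N(\theta,1)$, let $0<s_1<s_2$, and let $\mathcal N$ be resonant. There is a nonelliptical $K$ with these values of $s_1,s_2$ such that $\delta_M$ is Bayes with respect to a normal prior for every $n\in\mathcal N$.*

**Proof:** Suppose $c_n\in c+\ell\mathbb Z$ for $n\in\mathcal N$. Let $K$ consist of the points
$$(s,a)=\Big(\frac{s_1+s_2v^2}{1+v^2},\ \frac{(s_2-s_1)v}{1+v^2}\Big),\qquad v\in\{0,\infty\}\cup\{e^{j\ell},\,-e^{j\ell-c}:j\in\mathbb Z\}.$$
This is a countably infinite compact subset of a circle, so it is not elliptical. The Bayes estimate corresponding to $v$ is
$$\delta^{(v)}(t)=\frac{(s_2-s_1)v+t(1+v^2)}{(n+s_1)(1+\lambda_nv^2)}.$$
For $n\in\mathcal N$, the involution $v\mapsto\bar v=-1/(\lambda_nv)$ preserves the set of values of $v$. Substitution gives
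$$\delta^{(v)}(t)+\delta^{(\bar v)}(t)=\frac{t}{n+s_1}+\frac t{n+s_2}.$$
The set of Bayes estimates is therefore symmetric about half of this sum. Thus $\delta_M=t/(n+s^*)$, where $n+s^*$ is the harmonic mean of $n+s_1$ and $n+s_2$. ∎

**Remark:** Resonant sets can be arbitrarily large. Put $D=2\prod_{j=1}^k(2^j-1)$, $s_1=1$ and $s_2=1+D$. The positive integers $n_j=D/(2^j-1)-1$, $1\le j\le k$, satisfy $\lambda_{n_j}=2^j$. So no fixed finite number can replace "infinitely many" in the Theorem of Section 1.5.

### 2.4. Several Normal Means

Let the observations be $N_d(\theta,I)$, with loss $|\delta-\theta|^2$. Let the priors be $N_d(a/s,I/s)$, where $(s,a)$ ranges over a nonempty compact set $K\subset(0,\infty)\times\mathbb R^d$. The posterior regret minimax action $\delta_M(t)$ is the center of the smallest ball containing all the Bayes estimates $(a+t)/(s+n)$. Elliptical sets are again defined by (1.1).

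**Theorem 2.4.1.** *(a) If $K$ is elliptical, then for every $n$, $\delta_M$ is admissible and Bayes with respect to a normal prior indexed by a point of $\operatorname{conv}K$.*

*(b) Suppose $K$ is invariant under all orthogonal transformations of $a$. If $\delta_M$ is admissible or generalized Bayes for infinitely many $n$, then $K$ is elliptical.*

**Proof:** (a) Let $(s^*,a^*)$ be the point of (1.1) given by $u=-M^{\mathsf T}e_1/(n+s_0)$, and let $\delta^*$ be its Bayes rule. For a unit vector $e\in\mathbb R^d$, apply Theorem 2.1.1 to $\{(s,e\cdot a):(s,a)\in K\}$. It shows that the projections of the Bayes estimates on $e$ have midpoint $e\cdot\delta^*(t)$. Their convex hull is therefore symmetric about $\delta^*(t)$. The smallest enclosing ball is unique, so it has this center.

(b) Fix a unit vector $e$, and let $K_1=\{(s,r):(s,re)\in K\}$. Let $L_n$, $U_n$ and $\delta^1$ be the extreme estimates and the midpoint for $K_1$. At $t=\tau e$, the Bayes estimates for $K$ form a union of spheres centered on the line $\mathbb Re$. Each sphere meets that line between $L_n(\tau)e$ and $U_n(\tau)e$, and these two points are themselves Bayes estimates. They are thus the ends of a diameter of the smallest ball, and $\delta_M(\tau e)=\delta^1(\tau)e$. In particular $\delta_M$ is continuous, as $\delta^1$ is continuous and odd.

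Every admissible estimate of a multivariate normal mean is generalized Bayes (Brown (1971), Theorem 3.1.1). For infinitely many $n$, then, $\delta_M$ is everywhere a ratio of Laplace transforms that converge on all of $\mathbb R^d$. Restricting to $\mathbb Re$ shows that $\delta^1$ satisfies the conclusion of Lemma 2.2.2. The proof of Theorem 2.2.1 shows that $K_1$ is elliptical, which is also true if $s_1=s_2$. Since $K_1$ is symmetric in $r$, the set
$$\operatorname{conv}K=\{(s,a):(s,|a|)\in\operatorname{conv}K_1\}$$
is an ellipsoid of revolution, possibly degenerate. ∎

## 3. Behavior in the Binomial Problem

Let $t$ now be a $\mathrm{Bin}(n,\theta)$ count, and let the priors be $Be(a,s-a)$ with $(s,a)$ in a compact set $K\subset\{0<a<s\}$. The formulas for $U_n$ and $L_n$ are unchanged, and Theorem 2.1.1 still holds. Its converse does not.

Recall that a function is *operator monotone* on an interval if it preserves the order of symmetric matrices with spectra in that interval. The property is preserved by positive linear combinations, compositions and pointwise limits. By Loewner's theorem (Donoghue (1974)), an operator monotone function $r$ on an open interval $I$ satisfies
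$$r'(t)=r_0+\int_{\mathbb R\setminus I}(u-t)^{-2}\,\rho(du)\tag{3.1}$$
for some $r_0\ge0$ and some positive measure $\rho$. The use of infinitely divisible laws to construct moment sequences, as in the next proof, follows Berg (2007).

**Theorem 3.1.** *Suppose that $f_\pm(\theta)=g_\pm(\theta)+s_2\theta$ are both operator monotone on $(0,1)$. Then in the Binomial problem $\delta_{n,w}$ is proper Bayes and admissible for every $n$ and every $w\in[0,1]$.*

**Proof:** For some $\varepsilon>0$ we have $\varepsilon\le f_\pm\le s_2-\varepsilon$ on $[0,1]$. For $t\in I=(-\varepsilon,n+\varepsilon)$, the maps
$$\theta\mapsto\frac{t+f_\pm(\theta)}{n+s_2}$$
are contractions of $[0,1]$ into $(0,1)$. By (2.1), their fixed points are $U_n(t)$ and $L_n(t)$. The iterates starting from $\frac12$ are operator monotone functions of $t$. So are $U_n$, $L_n$ and
$$r=\log\delta_{n,w}-\log(1-\delta_{n,w}).$$

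Insert $(u-t)^{-2}=\int_0^\infty ve^{-v|u-t|}dv$ in (3.1). This gives a finite positive measure $\nu$ on $\mathbb R$ with $r'(t)=\int e^{tv}\nu(dv)$ for $t\in I$. For $0\le x\le n+1$, define
$$k(x)=r(0)x+\int\frac{e^{xv}-1-x(e^v-1)}{v(e^v-1)}\,\nu(dv),$$
where the integrand is $x(x-1)/2$ at $v=0$. The integral converges because $\int e^{nv}\nu(dv)<\infty$.

This is a Lévy–Khintchine exponent, with Gaussian variance $\nu(\{0\})$ and Lévy measure $\nu(dv)/\{v(e^v-1)\}$ on $v\neq0$. Hence there is a random variable $W$ with $Ee^{xW}=e^{k(x)}$ for $0\le x\le n+1$ (Sato (1999), Theorem 25.17). For $t=0,\dots,n$,
$$k(t+1)-k(t)=r(0)+\int\frac{e^{tv}-1}{v}\,\nu(dv)=r(t).$$

Reweight the law of $W$ by the integrable function $(1+e^W)^{n+1}$, and let $\pi$ be the resulting law of $\theta=e^W/(1+e^W)$. Then $\int\theta^x(1-\theta)^{n+1-x}d\pi$ is proportional to $e^{k(x)}$. The posterior mean at $t$ therefore has logit $k(t+1)-k(t)=r(t)$, and so equals $\delta_{n,w}(t)$. Since $\pi$ is concentrated on $(0,1)$, its Bayes rule is unique and hence admissible. ∎

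**Example 3.** Let $K$ be the parabolic arc $\{(4-v^2,\ 1+2v-2v^2):0\le v\le1\}$. On $(0,1)$ we have $f_-=1$ and $f_+(\theta)=1+1/(2-\theta)$, and both are operator monotone. With $N=n+4$,
$$\delta_M(t)=\frac{2N+3(t+1)-\sqrt{(2N-t-1)^2-4N}}{4N},\qquad0\le t\le n.$$
For Binomial data this rule is Bayes and admissible for every $n$. For normal data the same $K$ gives the same formula on $[0,n]$. The formula has branch points, so by Lemma 2.2.2 the midpoint is then inadmissible for every $n$.

## 4. Conclusion

For conjugate families in the normal problem, whether robust Bayes is real Bayes depends only on the shape of the set of hyperparameters. With an elliptical set, minimizing the maximum posterior regret amounts to using one conjugate prior, fixed before the data are seen. With any other compact set, however small, the rule is inadmissible for all but finitely many sample sizes. Theorem 3.1 confirms, in a precise sense, the suspicion of Zen and DasGupta that the Binomial problem is special.

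Some questions remain open. We do not know whether three nonresonant sample sizes suffice in Theorem 2.2.1. We have also not classified the families with Bayes centers in higher dimensions without rotation invariance, or those for observations confined to a half-line or a lattice.

## References

1. Ahlfors, L. V. and Sario, L. (1960). *Riemann Surfaces*, Princeton University Press, Princeton.

2. Berg, C. (2007). On powers of Stieltjes moment sequences, II, *J. Comput. Appl. Math.*, **199**, 23–38.

3. Brown, L. D. (1971). Admissible estimators, recurrent diffusions, and insoluble boundary value problems, *Ann. Math. Statist.*, **42**, 855–903.

4. Brown, L. D. (1986). *Fundamentals of Statistical Exponential Families*, Institute of Mathematical Statistics, Hayward.

5. DasGupta, A. and Studden, W. J. (1989). Frequentist behavior of robust Bayes estimates of normal means, *Statist. Decisions*, **7**, 333–361.

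6. Diaconis, P. and Ylvisaker, D. (1979). Conjugate priors for exponential families, *Ann. Statist.*, **7**, 269–281.

7. Donoghue, W. F. (1974). *Monotone Matrix Functions and Analytic Continuation*, Springer, Berlin.

8. Ilyashenko, Y. and Yakovenko, S. (2008). *Lectures on Analytic Differential Equations*, American Mathematical Society, Providence.

9. Jafari Jozani, M. and Jafari Tabrizi, N. (2013). Intrinsic posterior regret gamma-minimax estimation for the exponential family of distributions, arXiv:1301.4628.

10. Nakai, I. (1994). Separatrices for non solvable dynamics on C,0, *Ann. Inst. Fourier*, **44**, 569–599.

11. Ransford, T. (1995). *Potential Theory in the Complex Plane*, Cambridge University Press, Cambridge.

12. Ríos Insua, D., Ruggeri, F. and Vidakovic, B. (1995). Some results on posterior regret Γ-minimax estimation, *Statist. Decisions*, **13**, 315–331.

13. Sacks, J. (1963). Generalized Bayes solutions in estimation problems, *Ann. Math. Statist.*, **34**, 751–768.

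14. Sato, K. (1999). *Lévy Processes and Infinitely Divisible Distributions*, Cambridge University Press, Cambridge.

15. Szekeres, G. (1958). Regular iteration of real and complex functions, *Acta Math.*, **100**, 203–258.

16. Tabachnikov, S. (2021). Remarks on rigidity properties of conics, arXiv:2110.08909.

17. Walter, G. and Coolen, F. P. A. (2016). Sets of priors reflecting prior-data conflict and agreement, arXiv:1610.07217.

18. Zen, M.-M. and DasGupta, A. (1993). Estimating a Binomial parameter: is robust Bayes real Bayes?, *Statist. Decisions*, **11**, 37–60. Also Technical Report 90-63C, Department of Statistics, Purdue University.
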